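\documentclass[10pt,b5paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=18mm]{geometry}
\newcommand{\E}{\mathbb E}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\NB}{\operatorname{NB}}
\newcommand{\Hyp}{\operatorname{Hyp}}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Bt}{\widetilde B}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{Mean absolute deviations by Poisson factorisation:\\
a short proof of the complete expansions\\
and of the enveloping at integer means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elezovi\'c expanded to all orders the mean absolute deviation of the Poisson
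($\lambda\to\infty$), negative binomial ($r\to\infty$, $p$ in a compact subset of $(0,1)$) and
hypergeometric ($N\to\infty$, margin proportions in a compact subset of $(0,1)^2$) laws. He also
proved that the logarithmic series are enveloping when the mean is an integer. We give a shorter,
self-contained proof of these theorems. For each non-degenerate law, the logarithm of the
normalised deviation is exactly a signed sum of values of one function, the logarithm of a
normalised Poisson mass. Differentiation in the Poisson parameter, followed by integration by
parts, yields a single remainder formula. Its size gives the expansions, with explicit error
bounds. Its sign and monotonicity give the enveloping at integer means.
\end{abstract}

\section{Introduction}\label{sec:intro}

For a Poisson variable $X$ with mean $\lambda>0$, the mean absolute deviation has the classical
closed form \cite{ramasubban,crow}
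\[
 D(\lambda):=\E|X-\lambda|
 =2e^{-\lambda}\frac{\lambda^{\lfloor\lambda\rfloor+1}}{\lfloor\lambda\rfloor!},
\]
a relative of De~Moivre's formula for the binomial law \cite{dz}. The function $D$ is continuous,
and between consecutive integers
\begin{equation}\label{eq:idea}
 \frac{d}{d\lambda}\log\frac{D(\lambda)}{\sqrt{2\lambda/\pi}}
 =-\frac{\{\lambda\}-\frac12}{\lambda}.
\end{equation}
The numerator is the first periodic Bernoulli function. Integrating \eqref{eq:idea} by parts
therefore produces, one after another, the Bernoulli polynomials at $\{\lambda\}$.

Expansions with such coefficients were found by Elezovi\'c, first for the binomial law
\cite{binomial} and then for the Poisson, negative binomial and hypergeometric laws \cite{source}.
The latter paper has three groups of theorems: collapse identities, complete expansions, and
enveloping at integer means. We reprove all three groups, under the same hypotheses and with the
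same uniformity and strict inequalities.

In \cite{source} the negative binomial and hypergeometric expansions take four steps each. One
applies a lemma on gamma quotients, based on the shifted Stirling series; evaluates its elementary
constants; splits off a non-Bernoulli tail; and resums that tail to cancel a prefactor. The
enveloping has a separate proof, through Binet's integral, the Mittag-Leffler expansion of its
kernel, and a second evaluation of the constants.

Here we reduce each law to the Poisson case \emph{before} expanding anything. Its mean absolute
deviation is an explicit multiple of a quotient of Poisson masses, each taken at a point at most
one unit below its own mean. (For the negative binomial law these points need not be integers.)
No entropy terms or elementary tails arise. All the analysis is then contained in
Proposition~\ref{prop:rem}, which integrates \eqref{eq:idea} and serves both the expansions and
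the enveloping. It needs only the leading term of Stirling's formula and basic properties of the
Bernoulli polynomials. It also gives explicit error bounds for all non-degenerate parameters.

The ingredients are classical, and what we offer is their combination into a shorter proof.
Section~\ref{sec:conclusion} gives the attributions.

\section{Preliminaries}\label{sec:prelim}

Let $B_m(t)$ be the Bernoulli polynomials, with $B_1(t)=t-\frac12$, and put $B_m=B_m(0)$ and
$\Bt_m(t)=B_m(\{t\})$. We recall from \cite[Ch.~24]{dlmf} that
\begin{equation}\label{eq:bern}
 B_m'(t)=mB_{m-1}(t),\qquad B_m(1-t)=(-1)^mB_m(t),
\end{equation}
and that $B_m(1)=B_m$ for $m\ge2$. Thus $B_3=B_5=\dots=0$, and for $m\ge1$ the function
$\Bt_{m+1}/(m+1)$ is a bounded continuous primitive of $\Bt_m$. The Fourier series
\cite[(24.8.1)]{dlmf} gives, for $j\ge1$ and $t\notin\Z$,
\begin{equation}\label{eq:sign}
 (-1)^j\bigl(\Bt_{2j}(t)-B_{2j}\bigr)
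 =2\,(2j)!\sum_{k\ge1}\frac{1-\cos2\pi kt}{(2\pi k)^{2j}}>0 .
\end{equation}

We extend the Poisson mass to real arguments by
\[
 Q_x(s):=\frac{e^{-x}x^s}{\Gamma(s+1)}\qquad(x>0,\ s>-1).
\]
For $0<p<1$ and $q=1-p$, the definition gives at once
\begin{align}
 s\,Q_x(s)&=x\,Q_x(s-1) &&(s>0),\label{eq:shift}\\
 \frac{\Gamma(s+t+1)}{\Gamma(s+1)\Gamma(t+1)}\,p^sq^t
 &=\frac{Q_{xp}(s)\,Q_{xq}(t)}{Q_x(s+t)} &&(s,t\ge0).\label{eq:quot}
\end{align}
Define the function $\ell$ by
\begin{equation}\label{eq:ell}
 Q_x(x-\theta)=\frac{e^{\ell(x,\theta)}}{\sqrt{2\pi x}}\qquad(x>0,\ 0\le\theta\le1).
\end{equation}
Then
\begin{equation}\label{eq:ends}
 \ell(x,1)=\ell(x,0),\qquad \lim_{x\to\infty}\ell(x,0)=0 .
\end{equation}
The first relation is \eqref{eq:shift} at $s=x$. The second is Stirling's formula,
$\Gamma(x+1)/(\sqrt{2\pi x}\,x^xe^{-x})\to1$.

We state expansions in logarithmic form. If
$\Lambda=\sum_{m=1}^M\alpha_mx^{-m}+O(x^{-M-1})$ uniformly for $x\ge1$, with bounded $\alpha_m$,
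then Taylor's formula gives the multiplicative form, with the same uniformity:
\begin{equation}\label{eq:exp}
 e^\Lambda=\sum_{m=0}^M\frac{\delta_m}{x^m}+O(x^{-M-1}),\qquad
 \delta_0=1,\quad m\delta_m=\sum_{k=1}^mk\alpha_k\delta_{m-k}.
\end{equation}

Finally, we say that $\sum_{j\ge1}\tau_j$ \emph{strictly envelops} $\Lambda$ if
\begin{equation}\label{eq:env}
 (-1)^{M+1}\Bigl(\Lambda-\sum_{j=1}^M\tau_j\Bigr)>0\qquad\text{for every }M\ge0 .
\end{equation}
Consecutive partial sums then lie strictly on opposite sides of $\Lambda$. Adding the cases
$M=j-1$ and $M=j$ gives $(-1)^j\tau_j>0$, so the strict alternation of the terms needs no
separate proof.

\section{The collapse}\label{sec:collapse}

Let $X$ have one of the four laws in the table below, with mass function $P$, mean $\mu$ and
variance $\sigma^2$. The parameters are always non-degenerate: $N\ge1$, $0<p<1$, $\lambda>0$,
$r>0$ is real, and $1\le K,n\le N-1$. For the last two laws our conventions are
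\[
 P(k)=\frac{\Gamma(k+r)}{\Gamma(r)\,k!}\,p^rq^k,\quad \mu=\frac{rq}p;
 \qquad
 P(k)=\frac{\binom Kk\binom{N-K}{n-k}}{\binom Nn},\quad \mu=\frac{nK}N .
\]
Throughout the paper,
\[
 \nu=\lceil\mu\rceil,\qquad h=\nu-\mu\in[0,1),\qquad L=N-K-n .
\]
Define functions $g,f$ and a mass function $P^\downarrow$ as follows.
\begin{center}\small
\begin{tabular}{llll}
\hline
law & $g(k)$ & $f(k)$ & $P^\downarrow$\\
\hline
$\Bin(N,p)$ & $qk$ & $p(N-k)$ & $\Bin(N-1,p)$\\
$\Poi(\lambda)$ & $k$ & $\lambda$ & $\Poi(\lambda)$\\
$\NB(r,p)$ & $k/p$ & $q(k+r)/p$ & $\NB(r+1,p)$\\
$\Hyp(N,K,n)$ & $k(k+L)/N$ & $(K-k)(n-k)/N$ & $\Hyp(N-2,K-1,n-1)$\\
\hline
\end{tabular}
\end{center}

\begin{theorem}[{\cite[Theorems 3.1 and 3.3]{source}}]\label{thm:collapse}
For every integer $k\ge0$,
\begin{align}
 (k-\mu)P(k)&=g(k)P(k)-g(k+1)P(k+1),\label{eq:tele}\\
 \sum_{j\ge k}(j-\mu)P(j)&=g(k)P(k)=\sigma^2P^\downarrow(k-1).\label{eq:tail}
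\end{align}
Hence
\begin{equation}\label{eq:collapse}
 \E|X-\mu|=2g(\nu)P(\nu)=2\sigma^2P^\downarrow(\nu-1),
\end{equation}
and for $\mu\in\Z$ one may replace $\nu$ by $\mu+1$.
\end{theorem}

\begin{proof}
Set $1/j!=0$ for $j<0$, so that $j/j!=1/(j-1)!$ for all integers $j$. This rule, together with
$z\Gamma(z)=\Gamma(z+1)$, shows that $f(k)P(k)=g(k+1)P(k+1)$ for $k\ge0$. In the four cases the
common value is a constant multiple of
\[
 \frac{(p/q)^k}{k!\,(N-1-k)!},\quad \frac{\lambda^k}{k!},\quad
 \frac{\Gamma(k+r+1)q^k}{k!},\quad
 \frac1{k!\,(K-1-k)!\,(n-1-k)!\,(L+k)!}.
\]
It therefore equals $\gamma P^\downarrow(k)$ for a constant $\gamma$. Each row of the table has
$g(k)-f(k)=k-\mu$ and $g(0)=0$. This gives \eqref{eq:tele}, and also
\[
 (k-\mu)P(k)=\gamma\bigl(P^\downarrow(k-1)-P^\downarrow(k)\bigr).
\]
Multiply by $k$ and sum over $k\ge0$. Since $P^\downarrow$ has total mass one and finite mean, the
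result is $\sigma^2=\gamma$. Summing a tail without the factor $k$ gives \eqref{eq:tail}.
Finally, $\E|X-\mu|=2\sum_{j\ge\nu}(j-\mu)P(j)$, and the first term of this sum is zero when
$\mu\in\Z$.
\end{proof}

\section{The Poisson law}\label{sec:poisson}

Let $X\sim\Poi(\lambda)$. By \eqref{eq:collapse}, $\E|X-\lambda|=2\lambda Q_\lambda(\nu-1)$, so
\eqref{eq:ell} and \eqref{eq:ends} give
\begin{equation}\label{eq:poi}
 \Lambda_{\Poi}:=\log\frac{\E|X-\lambda|}{\sqrt{2\lambda/\pi}}
 =\ell(\lambda,1-h)=\ell(\lambda,\{\lambda\}).
\end{equation}

\subsection{The complete expansion}

We keep the two arguments of $\ell$ independent, as this is needed for the negative binomial law
with real $r$.

\begin{proposition}[The remainder formula]\label{prop:rem}
For $x>0$, $0\le\theta\le1$ and every integer $M\ge0$,
\begin{equation}\label{eq:series}
 \ell(x,\theta)=-\sum_{m=1}^M\frac{B_{m+1}(\theta)}{m(m+1)\,x^m}+R_M(x,\theta),
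\end{equation}
where
\begin{equation}\label{eq:rem}
 R_M(x,\theta)=\frac1{M+2}\int_0^\infty
 \frac{\Bt_{M+2}(\theta+t)-B_{M+2}(\theta)}{(x+t)^{M+2}}\,dt .
\end{equation}
In particular:
\begin{itemize}
\item[\rm(a)] $|R_M(x,\theta)|\le C_Mx^{-M-1}$, where
 $C_M=\dfrac{2\max_{0\le t\le1}|B_{M+2}(t)|}{(M+1)(M+2)}$;
\item[\rm(b)] $(-1)^{M+1}R_{2M}(x,0)$ is a positive decreasing function of $x>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Put $F(t)=\ell(x+t,\{\theta+t\})$ for $t\ge0$. By \eqref{eq:ends}, $F$ is continuous,
$F(0)=\ell(x,\theta)$, and $F(k-\theta)\to0$ as the integer $k$ tends to infinity. While
$\theta+t$ stays between two consecutive integers, $s=x+t-\{\theta+t\}$ is constant, and
\eqref{eq:ell} reads $F(t)=(s+\frac12)\log(x+t)-t+\text{const}$. Hence, on each such interval,
\[
 F'(t)=\frac{s+\frac12}{x+t}-1=-\frac{\Bt_1(\theta+t)}{x+t}.
\]
For $m\ge1$ let $I_m=\frac1m\int_0^\infty\Bt_m(\theta+t)(x+t)^{-m}\,dt$. Integration by parts,
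with the primitive $\Bt_{m+1}(\theta+t)/(m+1)$, shows that this improper integral converges and
that
\[
 I_m=-\frac{B_{m+1}(\theta)}{m(m+1)\,x^m}+I_{m+1}.
\]
Integrating $F'$ over $[0,k-\theta]$ and letting $k\to\infty$ gives $\ell(x,\theta)=I_1$. So
\eqref{eq:series} holds with $R_M=I_{M+1}$. One more integration by parts, now with the primitive
that vanishes at $t=0$, gives \eqref{eq:rem}.

Bounding the numerator in \eqref{eq:rem} proves (a). For $(-1)^{M+1}R_{2M}(x,0)$ the numerator is
positive at all non-integer $t$, by \eqref{eq:sign}, and the denominator increases with $x$. This
proves (b).
\end{proof}

\begin{theorem}[{cf.\ \cite[Theorem 4.1]{source}}]\label{thm:poi}
For all $\lambda>0$ and $M\ge0$,
\[
 \Bigl|\Lambda_{\Poi}-\sum_{m=1}^M\frac{\alpha_m}{\lambda^m}\Bigr|\le\frac{C_M}{\lambda^{M+1}},
 \qquad \alpha_m=-\frac{B_{m+1}(\{\lambda\})}{m(m+1)}.
\]
The multiplicative form \eqref{eq:exp} holds for all $x=\lambda>0$, with a constant depending only
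on $M$.
\end{theorem}

\begin{proof}
Apply Proposition~\ref{prop:rem}(a) to \eqref{eq:poi}. This also gives \eqref{eq:exp} for
$\lambda\ge1$. For $\lambda<1$ every term of \eqref{eq:exp} is $O(\lambda^{-M-1})$, because
$\E|X-\lambda|\le\sqrt\lambda$.
\end{proof}

\subsection{The enveloping theorem}

Part (b) of the proposition passes to signed sums. The first assertion below is all that the
enveloping requires. The second recovers the integral identities that are included in the
statements of \cite{source}, in terms of Binet's kernel
\[
 \varphi(t)=\frac1t\Bigl(\frac1{e^t-1}-\frac1t+\frac12\Bigr).
\]

\begin{lemma}\label{lem:env}
Let $\Lambda=\sum_i\varepsilon_i\,\ell(x_i,0)$ be a finite sum with $\varepsilon_i=\pm1$ and
$x_i>0$. Suppose that $\sum_i\varepsilon_iu(x_i)>0$ for every positive decreasing function $u$ on
$(0,\infty)$. Then the series
\begin{equation}\label{eq:odd}
 -\sum_{j\ge1}\frac{B_{2j}}{(2j-1)2j}\sum_i\varepsilon_i\,x_i^{1-2j}
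\end{equation}
strictly envelops $\Lambda$. Moreover, $\Lambda=\int_0^\infty\varphi(t)\Delta(t)\,dt$, where
$\Delta(t)=-\sum_i\varepsilon_ie^{-x_it}<0$ for $t>0$.
\end{lemma}

\begin{proof}
Since $B_3=B_5=\dots=0$, subtracting $M$ terms of \eqref{eq:odd} from $\Lambda$ leaves
$\sum_i\varepsilon_iR_{2M}(x_i,0)$. Taking $u(x)=(-1)^{M+1}R_{2M}(x,0)$ gives \eqref{eq:env}.

Taking $u(x)=e^{-xt}$ gives $\Delta(t)<0$. The integral for $\Lambda$ is a signed sum of instances
of Binet's formula $\ell(x,0)=-\int_0^\infty\varphi(t)e^{-xt}\,dt$, which is itself the case
$M=\theta=0$ of \eqref{eq:rem}. To see this, insert
$(x+y)^{-2}=\int_0^\infty te^{-(x+y)t}\,dt$, exchange the integrals (the integrand has one sign),
and use
\[
 \frac t2\int_0^\infty\bigl(\Bt_2(y)-B_2\bigr)e^{-yt}\,dy
 =\int_0^\infty\bigl(y-\lfloor y\rfloor-\tfrac12\bigr)e^{-yt}\,dy=-\varphi(t).\qedhere
\]
\end{proof}

\begin{theorem}[{\cite[Theorem 4.4]{source}}]\label{thm:poi-env}
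If $\lambda$ is an integer, the series of Theorem~\ref{thm:poi} reduces to
\[
 -\sum_{j\ge1}\frac{B_{2j}}{(2j-1)2j}\,\frac1{\lambda^{2j-1}}
\]
and strictly envelops $\Lambda_{\Poi}=-\int_0^\infty\varphi(t)e^{-\lambda t}\,dt$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:env} to the single term $\Lambda_{\Poi}=\ell(\lambda,0)$.
\end{proof}

\section{The negative binomial law}\label{sec:nb}

Let $X\sim\NB(r,p)$, so that $r+\mu=r/p$ and $\sigma^2=\mu/p=rq/p^2$. Put
\[
 \Lambda_{\NB}:=\log\frac{\E|X-\mu|}{\sqrt{2\sigma^2/\pi}} .
\]

\subsection{The complete expansion}

\begin{theorem}[{cf.\ \cite[Theorem 5.1]{source}}]\label{thm:nb}
For all real $r>0$ and $0<p<1$,
\begin{equation}\label{eq:nb}
 \Lambda_{\NB}=\ell(r,0)+\ell(\mu,1-h)-\ell(r/p,1-h).
\end{equation}
For every $M\ge0$,
\[
 \Bigl|\Lambda_{\NB}-\sum_{m=1}^M\frac{\alpha_m}{r^m}\Bigr|\le\frac{3C_M}{\min(r,\mu)^{M+1}},
\]
where
\[
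 \alpha_m=\frac{(-1)^{m+1}}{m(m+1)}\Bigl[\bigl(p^m-(p/q)^m\bigr)B_{m+1}(h)-B_{m+1}\Bigr].
\]
In particular, for $p$ in a compact subset of $(0,1)$ the error is uniformly $O(r^{-M-1})$, and
\eqref{eq:exp} holds with $x=r$.
\end{theorem}

\begin{proof}
By \eqref{eq:collapse}, and by \eqref{eq:quot} with $x=r/p$, $s=r$ and $t=\nu-1$,
\[
 \E|X-\mu|=2\mu\,\frac{\Gamma(r+\nu)}{\Gamma(r+1)\Gamma(\nu)}\,p^rq^{\nu-1}
 =2\mu\,\frac{Q_r(r)\,Q_\mu(\nu-1)}{Q_{r/p}(r+\nu-1)} .
\]
The points $\nu-1$ and $r+\nu-1$ lie $1-h$ below $\mu$ and $r/p$, respectively, so
\eqref{eq:ell} applies to all three masses. The square roots contribute $(2\pi p\mu)^{-1/2}$, and
$2\mu(2\pi p\mu)^{-1/2}=\sqrt{2\sigma^2/\pi}$. This proves \eqref{eq:nb}.

Insert \eqref{eq:series} into \eqref{eq:nb}. The coefficient of $r^{-m}$ is
\[
 -\frac{B_{m+1}+\bigl((p/q)^m-p^m\bigr)B_{m+1}(1-h)}{m(m+1)},
\]
which equals $\alpha_m$ by \eqref{eq:bern} and $B_{m+1}=(-1)^{m+1}B_{m+1}$.
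Proposition~\ref{prop:rem}(a) bounds the three remainders.
\end{proof}

\subsection{The enveloping theorem}

\begin{theorem}[{\cite[Theorem 5.3]{source}}]\label{thm:nb-env}
If $\mu$ is an integer, the series of Theorem~\ref{thm:nb} reduces to
\[
 \sum_{j\ge1}\frac{B_{2j}}{(2j-1)2j}\,\frac{p^{2j-1}-(p/q)^{2j-1}-1}{r^{2j-1}}
\]
and strictly envelops $\Lambda_{\NB}=\int_0^\infty\varphi(t)\Delta(t)\,dt$, where
$\Delta(t)=e^{-rt/p}-e^{-rt}-e^{-\mu t}<0$ for $t>0$.
\end{theorem}

\begin{proof}
Here $h=0$, so by \eqref{eq:ends} all second arguments in \eqref{eq:nb} may be taken to be $0$.
Since $\mu<r/p$, we have $u(r)+u(\mu)-u(r/p)>0$ for positive decreasing $u$. Apply
Lemma~\ref{lem:env}.
\end{proof}

\section{The hypergeometric law}\label{sec:hyp}

Let $X\sim\Hyp(N,K,n)$. In the notation of \cite{source}, put $\kappa=K/N$, $\eta=n/N$ and
\begin{gather*}
 a=\kappa\eta,\qquad b=\kappa(1-\eta),\qquad c=(1-\kappa)\eta,\qquad d=(1-\kappa)(1-\eta),\\
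 W_m=\kappa^{-m}+(1-\kappa)^{-m}+\eta^{-m}+(1-\eta)^{-m},\\
 \widehat\Xi_m=a^{-m}+d^{-m}+(-1)^{m+1}(b^{-m}+c^{-m}).
\end{gather*}
In sums and products, $y$ runs through the list of four margins $K$, $N-K$, $n$, $N-n$. Put
\[
 \Lambda_{\Hyp}:=\log\frac{\E|X-\mu|}{\sqrt{2Nad/\pi}} .
\]

\subsection{The complete expansion}

\begin{theorem}[{cf.\ \cite[Theorem 6.1]{source}}]\label{thm:hyp}
For all $1\le K,n\le N-1$,
\begin{equation}\label{eq:hyp}
\begin{aligned}
 \Lambda_{\Hyp}={}&\ell(Na,1-h)+\ell(Nb,h)+\ell(Nc,h)+\ell(Nd,1-h)\\
 &+\ell(N,0)-\sum_y\ell(y,0).
\end{aligned}
\end{equation}
For every $M\ge0$,
\[
 \Bigl|\Lambda_{\Hyp}-\sum_{m=1}^M\frac{\alpha_m}{N^m}\Bigr|
 \le\frac{9C_M}{\bigl(N\min(a,b,c,d)\bigr)^{M+1}},
\]
where
\[
 \alpha_m=\frac{(-1)^{m+1}}{m(m+1)}\Bigl[(W_m-1)B_{m+1}-\widehat\Xi_mB_{m+1}(h)\Bigr].
\]
In particular, for $(\kappa,\eta)$ in a compact subset of $(0,1)^2$ the error is uniformly
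$O(N^{-M-1})$, and \eqref{eq:exp} holds with $x=N$.
\end{theorem}

\begin{proof}
The four integers
\[
 \nu=Na+h,\quad K-\nu=Nb-h,\quad n-\nu=Nc-h,\quad L+\nu=Nd+h
\]
exceed $-1$, so they are non-negative; the first and the last are positive. Inserting powers of
$\eta$ and $1-\eta$ that cancel, we have
\[
 P(\nu)=\frac{\Pr\{\Bin(K,\eta)=\nu\}\,\Pr\{\Bin(N-K,\eta)=n-\nu\}}{\Pr\{\Bin(N,\eta)=n\}} .
\]
Apply \eqref{eq:quot} to these three probabilities, with $x=K$, $N-K$ and $N$. Then multiply by
$2g(\nu)=2\nu(L+\nu)/N$, and absorb the factors $\nu$ and $L+\nu$ by \eqref{eq:shift}. By
\eqref{eq:collapse}, the result is
\[
 \E|X-\mu|=2Nad\,
 \frac{Q_{Na}(\nu-1)\,Q_{Nb}(K-\nu)\,Q_{Nc}(n-\nu)\,Q_{Nd}(L+\nu-1)\,Q_N(N)}{\prod_yQ_y(y)} .
\]
Each mass is of the form \eqref{eq:ell}. As $\prod_yy=N^4bc$, the square roots contribute
$\bigl(N^4bc/(2\pi N^5abcd)\bigr)^{1/2}=(2\pi Nad)^{-1/2}$. This proves \eqref{eq:hyp}.

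Insert \eqref{eq:series} into \eqref{eq:hyp}. The coefficient of $N^{-m}$ is
\[
 \frac{(W_m-1)B_{m+1}-(a^{-m}+d^{-m})B_{m+1}(1-h)-(b^{-m}+c^{-m})B_{m+1}(h)}{m(m+1)},
\]
which equals $\alpha_m$ by reflection, as before. Proposition~\ref{prop:rem}(a) bounds the nine
remainders.
\end{proof}

\subsection{The enveloping theorem}

\begin{theorem}[{\cite[Theorem 6.3]{source}}]\label{thm:hyp-env}
If $\mu$ is an integer, the series of Theorem~\ref{thm:hyp} reduces to
\[
 \sum_{j\ge1}\frac{B_{2j}}{(2j-1)2j}\,\frac{W_{2j-1}-1-\widehat\Xi_{2j-1}}{N^{2j-1}}
\]
and strictly envelops $\Lambda_{\Hyp}=\int_0^\infty\varphi(t)\Delta(t)\,dt$, where, for $t>0$,
\[
 \Delta(t)=\sum_ye^{-yt}-e^{-Nat}-e^{-Nbt}-e^{-Nct}-e^{-Ndt}-e^{-Nt}<0 .
\]
\end{theorem}

\begin{proof}
Again $h=0$, and all second arguments in \eqref{eq:hyp} may be taken to be $0$. We match cells with
margins as in \cite{source}:
\[
 Na<K,\qquad Nb<N-n,\qquad Nc<n,\qquad Nd<N-K .
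\]
For positive decreasing $u$, this gives
\[
 u(Na)+u(Nb)+u(Nc)+u(Nd)+u(N)-\sum_yu(y)\ge u(N)>0 .
\]
Apply Lemma~\ref{lem:env}.
\end{proof}

\section{The family pattern}\label{sec:family}

The binomial law fits the same scheme. By \eqref{eq:collapse}, \eqref{eq:quot} and
\eqref{eq:shift}, its mean absolute deviation is $2Npq\,Q_{Np}(\nu-1)Q_{Nq}(N-\nu)/Q_N(N)$. Thus
for all four laws $\log\bigl(\E|X-\mu|/\sqrt{2v/\pi}\bigr)$ is a signed sum of values
$\ell(x,\theta)$, with the following data.
\begin{center}\small
\begin{tabular}{llll}
\hline
law & $v$ & $(x,\theta)$ with sign $+$ & $(x,\theta)$ with sign $-$\\
\hline
$\Poi(\lambda)$ & $\lambda$ & $(\lambda,1-h)$ & none\\[2pt]
$\Bin(N,p)$ & $Npq$ & $(Np,1-h)$, $(Nq,h)$ & $(N,0)$\\[2pt]
$\NB(r,p)$ & $rq/p^2$ & $(\mu,1-h)$, $(r,0)$ & $(r/p,1-h)$\\[2pt]
$\Hyp(N,K,n)$ & $Nad$ & $(Na,1-h)$, $(Nd,1-h)$, & $(K,0)$, $(N-K,0)$,\\
 & & $(Nb,h)$, $(Nc,h)$, $(N,0)$ & $(n,0)$, $(N-n,0)$\\
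\hline
\end{tabular}
\end{center}
Applied to the binomial row, Proposition~\ref{prop:rem} and Lemma~\ref{lem:env} give the expansion
and the integer-mean enveloping of \cite[Theorems 4.2 and 5.5]{binomial}.

\begin{remark}[Quotients of Poisson deviations]
In the binomial and hypergeometric rows every $x-\theta$ is an integer. By \eqref{eq:poi} and
\eqref{eq:ends}, $e^{\ell(x,\theta)}$ is then $D(x)/\sqrt{2x/\pi}$. The two mean absolute
deviations are therefore exactly
\[
 \frac{D(Np)\,D(Nq)}{D(N)}
 \qquad\text{and}\qquad
 \frac{D(Na)\,D(Nb)\,D(Nc)\,D(Nd)\,D(N)}{D(K)\,D(N-K)\,D(n)\,D(N-n)} .
\]
\end{remark}

\section{Concluding remarks}\label{sec:conclusion}

The expansions and the enveloping theorems are Elezovi\'c's \cite{binomial,source}, as is the
common form $2\sigma^2P^\downarrow(\nu-1)$ for the four laws. His later paper \cite{local} treats
the masses near the mode by the same gamma-quotient lemma. He also observed that size biasing
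explains why the coefficients have no elementary part \cite{mode}. Our use of \eqref{eq:shift}
applies that observation to each Poisson factor before any expansion is made.

The individual closed forms are much older; see \cite{ramasubban,crow,dz} and the history in
\cite{source}. The telescoping in Theorem~\ref{thm:collapse} is the one used in \cite{source}, and
belongs to the theory of the discrete $w$-function \cite{cp,korwar}. Finding $\gamma=\sigma^2$ by
summation is the normalisation familiar from that theory and from discrete zero biasing \cite{gx}.

Identity \eqref{eq:quot} expresses the classical fact that a Poisson variable, conditioned on its
sum with an independent one, is binomial. The closest precedent we know for our factorisations is
numerical. Loader \cite{loader} evaluates binomial probabilities through Stirling errors and
deviance terms, and her hypergeometric routine in R uses the quotient of three binomial
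probabilities that appears in Section~\ref{sec:hyp}. Ai and Pelekis \cite{ap} bound the
hypergeometric mean absolute deviation from below by comparison with a binomial law of the same
mean.

We claim no novelty for Proposition~\ref{prop:rem} as a statement about the gamma function. It is
the shifted Stirling series \cite[(5.11.8)]{dlmf} with an Euler--Maclaurin remainder. At
$\theta=0$ the integral $I_1$ is the one used by Stieltjes \cite{stieltjes}, and reading the sign
of the remainder from \eqref{eq:sign} is the textbook argument for Stirling's series. For shifted
integral formulas, which go back to Hermite, see \cite{nemes}.

The exact identities also bear on the uniform passage to the Poisson limit, which is raised in
\cite{source}. For example, if $X\sim\NB(r,p)$, subtracting \eqref{eq:poi} at $\lambda=\mu$ from
\eqref{eq:nb} gives
\[
 \log\frac{\E|X-\mu|}{D(\mu)}=-\tfrac12\log p+\ell(r,0)-\ell(r/p,1-h).
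\]
Proposition~\ref{prop:rem} expands the last two terms to order $M$ with error at most
$2C_Mr^{-M-1}$, for every $0<p<1$. This includes the regime $r\to\infty$, $rq\to\lambda$.

\begin{thebibliography}{99}\small

\bibitem{ap} J.~Ai, C.~Pelekis, On lower bounds for hypergeometric tails, arXiv:2601.09485 (2026).

\bibitem{cp} T.~Cacoullos, V.~Papathanasiou, Characterizations of distributions by variance
bounds, \emph{Statist. Probab. Lett.} 7 (1989), 351--356.

\bibitem{crow} E.~L.~Crow, The mean deviation of the Poisson distribution, \emph{Biometrika} 45
(1958).

\bibitem{dz} P.~Diaconis, S.~Zabell, Closed form summation for classical distributions:
variations on a theme of De~Moivre, \emph{Statist. Sci.} 6 (1991), 284--302.

\bibitem{binomial} N.~Elezovi\'c, Local binomial expansions with an Appell shift, and the mean
absolute deviation of the binomial distribution, arXiv:2607.18494 (2026).

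\bibitem{mode} N.~Elezovi\'c, Binomial probabilities at a fixed distance from the mode:
size-biasing and the complete asymptotic expansion, arXiv:2607.19844 (2026).

\bibitem{source} N.~Elezovi\'c, The mean absolute deviation of the classical discrete
distributions: collapse identities, complete asymptotic expansions, and enveloping series,
arXiv:2608.06232 (2026).

\bibitem{local} N.~Elezovi\'c, The classical discrete laws near the mode: complete local
expansions for the negative binomial and hypergeometric distributions, arXiv:2608.13631 (2026).

\bibitem{gx} L.~Goldstein, A.~Xia, Zero biasing and a discrete central limit theorem,
\emph{Ann. Probab.} 34 (2006), 1782--1806.

\bibitem{korwar} R.~M.~Korwar, On characterizations of distributions by mean absolute deviation
and variance bounds, \emph{Ann. Inst. Statist. Math.} 43 (1991), 287--295.

\bibitem{loader} C.~Loader, Fast and accurate computation of binomial probabilities, report,
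Lucent Technologies (2002); see also \texttt{src/nmath/dhyper.c} (2000) in the R source code.

\bibitem{nemes} G.~Nemes, Generalization of Binet's Gamma function formulas,
\emph{Integral Transforms Spec. Funct.} 24 (2013), 597--606.

\bibitem{dlmf} \emph{NIST Digital Library of Mathematical Functions},
\texttt{https://dlmf.nist.gov/}.

\bibitem{ramasubban} T.~A.~Ramasubban, The mean difference and the mean deviation of some
discontinuous distributions, \emph{Biometrika} 45 (1958), 549--556.

\bibitem{stieltjes} T.-J.~Stieltjes, Sur le d\'eveloppement de $\log\Gamma(a)$,
\emph{J. Math. Pures Appl.} (4) 5 (1889), 425--444.

\end{thebibliography}

\end{document}
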